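\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbt}{\mathbb{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Estimation of ratios of normalizing constants using local dynamics:\\ the exact minimax risk and the SARIS-OT algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent draws from a well chosen proposal, a ratio of normalizing constants can be estimated with a relative variance that stays bounded however little the two distributions overlap. In practice the draws come from a sampler that moves by small steps. We determine the best proposal and the best attainable accuracy in this situation. For overdamped Langevin dynamics run for a time $T$, the local asymptotic minimax mean squared error for the log ratio is exactly $2W_1^2/T$, where $W_1$ is the Wasserstein distance of order one between the two distributions. The lower bound holds for every adaptive, nonreversible or time dependent force, and for every estimator computed from the trajectory and the ratio of the unnormalized densities. It is attained by a stochastic approximation algorithm that learns the Monge--Kantorovich transport density, with no convexity, mixing or overlap condition. For $K$-Lipschitz log densities on the torus of dimension $d\geq3$, the time needed to enter this regime is $K^{d-2}$ up to logarithmic factors, and this order cannot be improved. The proposal that is optimal for independent draws has infinite variance. A sharp dimension-free bound is also proved for the random walk Metropolis sampler.
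\end{abstract}

\section{Introduction}

Bayes factors, likelihood ratios in latent variables models and free energy differences are all ratios of the normalizing constants of two densities $p_0$ and $p_1$. Such a ratio is easy to compute when the two distributions overlap well, and it can be very expensive when they do not. It is therefore of interest to know which distribution should be sampled, and which notion of distance between $p_0$ and $p_1$ governs the cost.

For independent draws these questions have classical answers. The variance of bridge sampling \citep{bennett,mengwong} diverges as the overlap vanishes. Ratio importance sampling \citep{torrie,chenshao} does much better: with the proposal proportional to $|p_0-p_1|$, the asymptotic variance of the log ratio is $(\int|p_0-p_1|)^2\leq4$. This proposal depends on the unknown ratio, and \citet{saris} removed this obstacle with a stochastic approximation algorithm called SARIS. They also pointed out a limit of the theory. Exact draws are seldom available, and nothing ensures that the same proposal remains optimal for a Markov chain sampler. For Langevin dynamics, \citet{chak} found the optimal importance distribution in dimension one and treated higher dimensions numerically. To our knowledge, no lower bound was available for the many methods that modify the dynamics during the run, such as annealing or adaptive biasing.

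We solve this problem for overdamped Langevin dynamics in any dimension. Our main result, Theorem~\ref{thm:main}, states that the smallest mean squared error attainable for the log ratio in time $T$ is, in the local asymptotic minimax sense,
\[
\frac{2\,W_1(p_0,p_1)^2}{T}.
\]
The cost is thus set by the distance over which mass has to be moved. The overlap and the heights of the energy barriers play no role. No feedback, driving protocol or nonreversible force improves on this value, and it is reached by ratio importance sampling with a suitable proposal. Both bounds have finite-time versions (Theorems~\ref{thm:lower} and~\ref{thm:upper}). We also determine, up to logarithmic factors, the time needed before this accuracy can be reached (Theorem~\ref{thm:burnin}).

Section~\ref{sec:setting} defines the procedures under comparison and reviews earlier work. Section~\ref{sec:proposal} identifies the best fixed proposal. Section~\ref{sec:optimal} contains the general lower bound, the SARIS-OT algorithm and its properties. Section~\ref{sec:gauss} works out a Gaussian example and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

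\section{Ratios of normalizing constants and local dynamics}\label{sec:setting}

\subsection{Statistical setting and objective}

Let $\cZ$ be either $\bbr^d$ or the torus $\bbt^d=\bbr^d/\mathbb{Z}^d$. Integrals are taken with respect to the Lebesgue measure unless another measure is shown. On the torus a difference $y-x$ is represented in $[-1/2,1/2)^d$, so that $|y-x|$ is the distance in both cases. We write $\cD$ for the set of smooth compactly supported functions on $\cZ$.

\begin{assumption}\label{ass:reg}
The functions $f_0$ and $f_1$ are positive and smooth, and $\int(1+|z|)f_i(z)\,dz<\infty$ for $i\in\{0,1\}$.
\end{assumption}

This assumption is in force throughout. For the pair $f=(f_0,f_1)$ we set
\[
c_i=\int f_i,\qquad p_i=\frac{f_i}{c_i},\qquad \theta(f)=\log\frac{c_0}{c_1},\qquad \ell=\log\frac{f_0}{f_1},\qquad F=\log f_1 .
\]
The objective is to estimate $\theta(f)$. The Wasserstein distance $W=W(f)=W_1(p_0,p_1)$ is
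\begin{equation}\label{eq:KR}
W=\min_{X_0\sim p_0,\,X_1\sim p_1}\E|X_1-X_0|=\sup\Big\{\int h\,(p_0-p_1):\ h\in\cD,\ |\nabla h|\leq1\Big\}.
\end{equation}
The second equality is the Kantorovich--Rubinstein duality \citep[Chapter 5]{villani}, combined with truncation and mollification of Lipschitz functions.

A Langevin sampler driven by an additional force $v_t$ moves according to
\begin{equation}\label{eq:controlled}
dZ_t=\nabla F(Z_t)\,dt+v_t\,dt+\sqrt2\,dB_t ,
\end{equation}
where $B$ is a standard Brownian motion. Since the force is known to the user, what the trajectory reveals is the process
\begin{equation}\label{eq:obs}
Y_t=\int_0^t\nabla F(Z_s)\,ds+\sqrt2\,B_t .
\end{equation}
We allow the position to be any function of the past of this process.

\begin{definition}\label{def:proc}
A \emph{procedure with budget $T$} consists of a random seed, a process $(Z_t)_{t\leq T}$ in $\cZ$ which is a progressively measurable functional of the seed and of $Y$, and an estimator $\hat\theta$ which is a measurable function of the seed and of $(Y_t)_{t\leq T}$. These rules may depend on the function $\ell$, but not on $F$.
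\end{definition}

Formally, let $Q$ be the law under which $Y/\sqrt2$ is a Brownian motion independent of the seed. The law of the run for the pair $f$ is
\begin{equation}\label{eq:girsanov}
dP_f=\exp\Big(\frac12\int_0^T\nabla F(Z_t)\cdot dY_t-\frac14\int_0^T|\nabla F(Z_t)|^2dt\Big)\,dQ .
\end{equation}
We require $P_f$ to have total mass one, which is automatic when $Z$ stays in a bounded set. By Girsanov's theorem, \eqref{eq:obs} then holds under $P_f$. The corresponding expectation is denoted by $\E_f$.

\begin{example}[\textbf{biased and driven dynamics}]
Equation \eqref{eq:controlled} reads $dZ_t=v_t\,dt+dY_t$. It defines a procedure whenever it has a strong solution and $v_t$ is computed from $\ell$ and the past trajectory. This covers the Langevin versions of bridge sampling, umbrella sampling, SARIS, annealing along $f_0^{\beta}f_1^{1-\beta}$ \citep{jarzynski,neal} and metadynamics \citep{laio}. The force need not be a gradient. Since $Z$ may jump, several replicas can share the budget and be resampled or exchanged.
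\end{example}

\begin{example}[\textbf{noisy scores in latent variables models}]
Let $z$ be the parameter of a latent variables model, and let $f_i$ be the marginal likelihood multiplied by one of two priors. Then $e^{\theta(f)}$ is a Bayes factor and $\ell$ is known. The function $F$ is intractable, but simulating the latent variables gives noisy values of $\nabla F$. If the noise is modeled as $\mathcal N(0,\varsigma^2I)$, one such value is obtained by holding $Z$ still for a time $2/\varsigma^2$. A method that uses $n$ adaptively chosen values is therefore a procedure with budget $2n/\varsigma^2$.
\end{example}

\begin{remark}\label{rem:model}
A statistical lower bound needs some restriction on the use of $F$, since otherwise $\theta(f)$ could be computed by quadrature without any simulation. Ours is the model of \citet{kong}, in which ratios of unnormalized densities are known and the baseline measure is the unknown. It does not cover methods that evaluate $F$ or $\nabla F$ outside the dynamics. The Metropolis acceptance step is such an evaluation, and it is treated separately in Section~\ref{sec:rwm}.
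\end{remark}

\subsection{State of the art}

\paragraph{Independent draws} With a proposal $\pi$, ratio importance sampling estimates $\theta(f)$ with asymptotic variance $\int(p_0-p_1)^2/\pi$, and so does averaged SARIS \citep{chenshao,saris}. The minimizer is $\pi^{opt}_{ris}\propto|p_0-p_1|$. The mixture $\pi^{mixt}=(p_0+p_1)/2$ gives $4(1-\Psi)$, where $\Psi=\int2p_0p_1/(p_0+p_1)$ is the overlap index. Both variances are at most $4$. For draws from distributions fixed in advance, \citet{micaletto} proved finite-sample upper and lower bounds governed by the overlaps. His lower bound tilts the baseline measure, as ours will.

\paragraph{Langevin dynamics with a fixed proposal} Let $\pi\propto\tilde\pi=f_1e^{b}$ with $b$ smooth, and take $v_t=\nabla b(Z_t)$ in \eqref{eq:controlled}, so that $Z$ is reversible with respect to $\pi$. The ratio importance sampling estimator is
\begin{equation}\label{eq:ris}
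r_T=\frac{\int_0^T(f_0/\tilde\pi)(Z_t)\,dt}{\int_0^T(f_1/\tilde\pi)(Z_t)\,dt}=\frac{\int_0^Te^{(\ell-b)(Z_t)}\,dt}{\int_0^Te^{-b(Z_t)}\,dt}.
\end{equation}
It solves $\dot r_t=\gamma_t\,(f_0-r_tf_1)(Z_t)/\tilde\pi(Z_t)$ with $1/\gamma_t=\int_0^te^{-b(Z_s)}ds$. This is the SARIS recursion in continuous time, with a self-tuned step size.

For an integrable function $g$ and any probability measure $\pi$, let $\|g\|_{-1,\pi}$ be the smallest constant such that
\[
\Big|\int hg\Big|\leq\|g\|_{-1,\pi}\Big(\int|\nabla h|^2d\pi\Big)^{1/2}\qquad\text{for all }h\in\cD,
\]
with the value $+\infty$ if there is none. We set
\[
V(\pi)=2\,\|p_0-p_1\|_{-1,\pi}^2 .
\]
Suppose that $\pi$ is a smooth positive density, that $g=(p_0-p_1)/\pi$ belongs to $L^2(\pi)$ and that $Z$ is stationary. By the spectral theorem,
\begin{equation}\label{eq:KV}
\frac1T\,\E\Big(\int_0^Tg(Z_t)\,dt\Big)^2\ \text{ increases to }V(\pi)\text{ as }T\to\infty .
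\end{equation}
If $V(\pi)$ is finite, the central limit theorem of \citet{kv} and the ergodic theorem show that $\sqrt T(\log r_T-\theta(f))$ converges in law to $\mathcal N(0,V(\pi))$. \citet{chak} studied the same functional for the estimation of an expectation. They minimized it explicitly for $d=1$ and proposed a gradient descent for $d\geq2$.

\paragraph{Annealing} The cost of moving along a path of distributions is known to be related to the Wasserstein distance $W_2$ of order two \citep{aurell,zhong}. In particular, \citet[Theorem 2]{guo} proved that Jarzynski's estimator has relative error at most $\varepsilon$ with probability $3/4$ at time $32\mathcal A/\varepsilon^2$, where $\mathcal A\geq W_2(p_0,p_1)^2$ is the action of the path. This is an upper bound for one estimator. We will see that $W_2^2$ can exceed the minimax constant by an arbitrarily large factor.

\section{The optimal proposal of a local sampler}\label{sec:proposal}

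\subsection{Langevin dynamics}

Let $(X_0,X_1)$ be an optimal coupling in \eqref{eq:KR}. Let $\xi$ be an independent variable with a fixed smooth density supported in the unit ball of $\bbr^d$. For $\eta\in[0,1/2]$, consider the random polygonal line
\[
X_0\ \longrightarrow\ X_0+\eta\xi\ \longrightarrow\ X_1+\eta\xi\ \longrightarrow\ X_1 .
\]
Let $m_\eta$ be the expectation of its arc length measure, and define
\begin{equation}\label{eq:pieta}
\pi_\eta=(1-\eta)\,\frac{m_\eta}{m_\eta(\cZ)}+\eta\,\frac{p_0+p_1}2 .
\end{equation}
The measure $m_0$ is the \emph{transport density} of the Monge--Kantorovich problem. It has mass $W$, and $\pi_0=m_0/W$ is defined as soon as $p_0\neq p_1$.

\begin{proposition}\label{prop:opt}
Every probability measure $\pi$ satisfies $V(\pi)\geq2W^2$. If $p_0\neq p_1$, equality holds for $\pi=\pi_0$. For $\eta\in(0,1/2]$, the measure $\pi_\eta$ has a smooth positive density and
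\[
V(\pi_\eta)\leq\frac{2(W+2\eta)^2}{1-\eta}.
\]
\end{proposition}

As a variational identity, this result is known in shape optimization, where $V$ is the compliance of a conductor with mass distribution $\pi$ \citep{bbs,bb}. We have not found it used in Monte Carlo estimation. We include the short proof because the algorithm relies on $\pi_\eta$.

\begin{remark}
Proposition~\ref{prop:opt} also solves the single observable problem of \citet{chak} on the torus of any dimension. Given a smooth observable $\varphi$ with mean $I$ under $p_1$, take $p_0=(1+u(\varphi-I))p_1$ with $u>0$ small. The infimum of their asymptotic variance over smooth biasing potentials is then seen to be $2\sup_{|\nabla h|\leq1}\operatorname{Cov}_{p_1}(\varphi,h)^2$.
\end{remark}

The two proposals that are robust to little overlap under exact sampling lose this property here.

\begin{proposition}\label{prop:fail}
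Suppose that $p_0\neq p_1$.
\begin{enumerate}
\item[(i)] If $\cZ=\bbr^d$, suppose also that $p_0-p_1$ tends to zero at infinity and has an integrable Laplacian. Then $V(\pi^{opt}_{ris})=+\infty$, and $V(\pi^n)\to+\infty$ whenever $\pi^n$ converges weakly to $\pi^{opt}_{ris}$.
\item[(ii)] If $\nabla\ell$ is bounded, then $V(\pi^{mixt})\geq32(1-\Psi)^2/(\Psi\,\|\nabla\ell\|_\infty^2)$.
\end{enumerate}
\end{proposition}

The reason for (i) is that $|p_0-p_1|$ vanishes on the set that the sampler must cross in order to compare the two densities.

\subsection{Random walk Metropolis}\label{sec:rwm}

Let $\pi$ be an almost everywhere positive density such that $g=(p_0-p_1)/\pi\in L^2(\pi)$. Let $(Z_k)$ be the stationary random walk Metropolis chain with target $\pi$ and proposed increments $\mathcal N(0,s^2I)$. The analogue of $V(\pi)$ is
\[
V_s(\pi)=\lim_{n\to\infty}\frac1n\,\E\Big(\sum_{k=1}^ng(Z_k)\Big)^2\in[0,+\infty].
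\]
When it is finite, it is the asymptotic variance of the logarithm of the ratio importance sampling estimator \citep{kv}.

\begin{proposition}\label{prop:rwm}
In every dimension, for every such $\pi$ and every $s>0$,
\[
V_s(\pi)\geq\frac{4W^2}{s^2}.
\]
On the torus, $s^2\inf_\pi V_s(\pi)\to4W^2$ as $s\to0$.
\end{proposition}

One Metropolis step corresponds to a Langevin time $s^2/2$, so the constant agrees with Proposition~\ref{prop:opt}. The inequality itself holds without passing to a diffusion limit.

\section{The optimal procedure}\label{sec:optimal}

Section~\ref{sec:proposal} leaves two questions open. Another estimator, or a dynamics out of equilibrium, might do better than $2W^2/T$. On the other hand this value might be out of reach, because $\pi_0$ depends on the unknown function $F$. We show that neither is the case.

\subsection{A lower bound for all procedures}

For $h\in\cD$, write $e^hf=(e^hf_0,e^hf_1)$. This pair has the same function $\ell$ as $f$.

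\begin{theorem}\label{thm:lower}
Let $h\in\cD$ satisfy $|\nabla h|\leq1$, and let $\omega=\sup h-\inf h$. For every procedure with budget $T$ and every $a>0$,
\[
\sup_{|u|\leq a}\ \E_{e^{uh}f}\big(\hat\theta-\theta(e^{uh}f)\big)^2\ \geq\ \frac{2\big(\int h\,(p_0-p_1)-a\omega^2/4\big)_+^2}{T+20/a^2}.
\]
\end{theorem}

The least favorable direction $h$ is a Kantorovich potential. Tilting by $e^{uh}$ then moves the log ratio at speed $W$, while the Fisher information on $u$ grows at rate at most $1/2$, wherever the particle is placed.

\begin{remark}\label{rem:draws}
Suppose that the seed also contains $n$ independent exact draws, each from $p_0$ or from $p_1$, for instance to initialize annealing runs. The bound then holds with $n\omega^2/2$ added to the denominator. Its leading term is unchanged if $n=o(T)$.
\end{remark}

\subsection{Description of the SARIS-OT algorithm}

We first work on the torus. For $K\geq2$, let $\cF_K$ be the set of smooth positive pairs on $\bbt^d$ such that $|\nabla\log f_i|\leq K$ for $i\in\{0,1\}$. This class contains pairs whose overlap is exponentially small in $K$, and densities whose Langevin dynamics needs a time exponential in $K$ to mix.

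The algorithm estimates $F$ roughly, builds the proposal \eqref{eq:pieta} from this estimate, and then runs \eqref{eq:ris}. The first stage is thermodynamic integration on a grid, as in \citet{lrs}. One more ingredient is needed, because the transport density may itself have well separated modes. Let $\kappa$ be the law of $U\Xi$, where $U$ and $\Xi$ are independent and uniform on $[0,1]$ and $[-1/2,1/2]^d$. We mix the proposal with its repeated convolutions by $\kappa$, a device borrowed from the iteration of \citet{rubio} in the theory of weights. This changes the proposal by at most $\eta$ in total variation, and it always produces a spectral gap of at least $4\eta/d$.

\begin{algorithm}[ht]
\caption{SARIS-OT (SARIS with an optimal transport proposal)}\label{alg:ot}
Input: $\ell$, $K$, $\eta\in(0,1/2]$, $T$.

Set $N=\lceil2\sqrt d\,K/\eta^2\rceil$, $G=(N^{-1}\mathbb Z/\mathbb Z)^d$ and $\tau=\eta T/(dN^d)$. Let $e_1,\dots,e_d$ be the coordinate vectors. Let $(\chi_x)_{x\in G}$ be a smooth partition of unity, with $\chi_x$ supported within distance $\sqrt d/N$ of $x$.
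\begin{enumerate}
\item For each $x\in G$ and $j\leq d$, move $Z$ from $x$ to $x+e_j/N$ at constant speed during a time $\tau$. Let $D_{x,j}$ be the corresponding increment of $e_j\cdot Y$, divided by $N\tau$.
\item Let $(a_x)_{x\in G}$ minimize $\sum_{x,j}(a_{x+e_j/N}-a_x-D_{x,j})^2$ subject to $\sum_xa_x=0$. Set
\[
\hat F=\sum_{x\in G}a_x\chi_x,\qquad \hat p_0\propto e^{\ell+\hat F},\qquad \hat p_1\propto e^{\hat F}.
\]
\item Let $\hat\pi_\eta$ be the proposal \eqref{eq:pieta} for the densities $(\hat p_0,\hat p_1)$. Set
\[
\rho=(1-\eta)\sum_{k\geq0}\eta^k\,\hat\pi_\eta*\kappa^{*k},\qquad b=\log\rho-\hat F .
\]
\item Restart $Z$ from a draw of $\rho$, and run $dZ_t=\nabla b(Z_t)\,dt+dY_t$ for the remaining time $S=(1-\eta)T$.
\end{enumerate}
Return $\hat\theta=\log r_S$, where $r_S$ is given by \eqref{eq:ris} along the trajectory of step 4.
\end{algorithm}

The optimal coupling in step 3 can be chosen measurably \citep[Corollary 5.22]{villani}, so Algorithm~\ref{alg:ot} is a procedure with budget $T$. The estimate $\hat F$ only serves to design the proposal. Step 4 targets $f_1e^b$ and uses exact importance weights, which is why a rough estimate is enough.

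\subsection{Theoretical properties of the SARIS-OT algorithm}

Let $q=\max(d-2,0)$.

\begin{theorem}\label{thm:upper}
There is a constant $C$ depending only on $d$ with the following property. If $K\geq2$, $\eta\in(0,1/2]$ and
\begin{equation}\label{eq:burn}
T\geq C\,\eta^{-2q-5}\,K^{q}\log^2(K/\eta),
\end{equation}
then for every $f\in\cF_K$ the output of Algorithm~\ref{alg:ot} satisfies
\[
\E_f\big(\hat\theta-\theta(f)\big)^2\leq\frac{2\,(W(f)+C\eta)^2}{T}.
\]
\end{theorem}

For fixed $\eta$, the time required by \eqref{eq:burn} is of order $\log^2K$ when $d\leq2$ and $K^{d-2}\log^2K$ when $d\geq3$. The next result shows that the power of $K$ is the right one. Before that time, no procedure can guarantee even a small constant error.

\begin{theorem}\label{thm:burnin}
Let $d\geq3$. There are $c>0$ and $K_0$ depending only on $d$ such that, if $K\geq K_0$ and $T\leq cK^{d-2}/(\log K)^d$, every procedure with budget $T$ satisfies
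\[
\sup_{f\in\cF_K}\E_f\big(\hat\theta-\theta(f)\big)^2\geq\frac1{200}.
\]
\end{theorem}

We now return to the general setting. The upper bound on $\bbr^d$ requires a condition on the tails.

\begin{assumption}\label{ass:tails}
Either $\cZ=\bbt^d$, or there are $\alpha,A>0$ such that $p_i(z)\leq Ae^{-\alpha|z|}$ and $|\nabla\log f_i(z)|\leq A(1+|z|)^A$ for all $z\in\bbr^d$ and $i\in\{0,1\}$.
\end{assumption}

Let $\mathcal N_a(f)=\{e^hf:\ h\in\cD,\ |h|\leq a,\ |\nabla h|\leq a\}$. The local risk of a family of procedures indexed by the budget is
\[
\mathcal R_T(f,a)=\sup_{f'\in\mathcal N_a(f)}\E_{f'}\big(\hat\theta_T-\theta(f')\big)^2 .
\]

\begin{theorem}\label{thm:main}
Let $\cZ$ be $\bbr^d$ or $\bbt^d$, with $d\geq1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:reg}, every family of procedures satisfies, for every $a>0$,
\[
\liminf_{T\to\infty}\ T\,\mathcal R_T(f,a)\geq2\,W_1(p_0,p_1)^2 .
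\]
\item[(ii)] There is a single family of procedures, whose only inputs are $\ell$ and $T$, such that for every pair satisfying Assumptions~\ref{ass:reg} and~\ref{ass:tails},
\[
\lim_{a\to0}\ \limsup_{T\to\infty}\ T\,\mathcal R_T(f,a)=2\,W_1(p_0,p_1)^2 .
\]
\end{enumerate}
\end{theorem}

The family in (ii) is SARIS-OT with $K=1/\eta=\exp\sqrt{\log T}$. On $\bbr^d$ it is run on a large torus folded onto a cube.

\section{Illustration in a one dimensional Gaussian setting}\label{sec:gauss}

Consider the test case of \citet{saris}, with $p_0=\mathcal N(0,1)$, $p_1=\mathcal N(\mu,1)$ and $\mu>0$. The coupling $X_1=X_0+\mu$ is optimal and $W=\mu$. If $\Phi$ is the standard normal distribution function, the optimal proposal is
\[
\pi_0(z)=\frac{\Phi(z)-\Phi(z-\mu)}{\mu}.
\]
For large $\mu$ it is nearly uniform on $[0,\mu]$. It is largest at $\mu/2$, which is exactly where $\pi^{opt}_{ris}$ vanishes. Since $|\ell'|=\mu$ and $\Psi\leq\int\sqrt{p_0p_1}=e^{-\mu^2/8}$, Propositions~\ref{prop:opt} and~\ref{prop:fail} give the following values.
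\begin{center}
\begin{tabular}{lll}
\hline
Proposal & Langevin variance $V$ & Value for $\mu=10$\\
\hline
$\pi^{opt}_{ris}$ & $+\infty$ & $+\infty$\\
$\pi^{mixt}$ & at least $32\mu^{-2}e^{\mu^2/8}(1-e^{-\mu^2/8})^2$ & more than $85\,000$\\
$\pi_0$ & $2\mu^2$ & $200$\\
\hline
\end{tabular}
\end{center}
\citet{saris} observed that SARIS with an adaptive Metropolis sampler remains accurate up to $\mu=10$. This does not conflict with the table, since such a sampler can learn to make long jumps. Proposition~\ref{prop:rwm} shows that, with a fixed proposal, long jumps are needed: the variance is at least $4\mu^2/s^2$, so it stays bounded only if $s$ is at least of the order of $\mu$.

To compare with annealing, take instead $p_1=(1-1/\mu)\mathcal N(0,1)+(1/\mu)\mathcal N(\mu,1)$ with $\mu>1$. Then $W=1$, whereas a comparison of second moments gives $W_2\geq\sqrt{1+\mu}-1$. The action of every path therefore grows at least linearly in $\mu$, while the minimax constant stays equal to $2$. This comparison concerns the limit of high accuracy. The bound of \citet{guo} has the advantage of needing no preliminary stage.

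\section{Conclusion}\label{sec:conclusion}

For Langevin dynamics, a root mean squared error $\varepsilon$ on the log ratio costs a time asymptotic to $2W_1^2/\varepsilon^2$, and no procedure does better in the local minimax sense. The Wasserstein distance takes the place that the total variation distance has for independent draws, and the transport density takes the place of $|p_0-p_1|$. Once the proposal is chosen in this way, the ratio importance sampling identity behind SARIS is fully efficient.

These results measure simulated time. They count neither the cost of discretizing the diffusion nor that of solving the transport problem, and we have not tested the algorithm numerically. Its grid stage is only practical in small dimension, and Theorem~\ref{thm:burnin} shows that an exponential dependence on $d$ is unavoidable over $\cF_K$. It would be interesting to know whether the constant $2W_1^2$ can be approached in a time polynomial in $d$ for log-concave densities. Kinetic dynamics and the joint estimation of several ratios are other natural directions.

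\begin{thebibliography}{99}
\bibitem[Aurell et~al.(2011)]{aurell} Aurell, E., Mej\'ia-Monasterio, C., Muratore-Ginanneschi, P. (2011). Optimal protocols and optimal transport in stochastic thermodynamics. \emph{Phys. Rev. Lett.} 106, 250601.
\bibitem[Bennett(1976)]{bennett} Bennett, C.H. (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.} 22, 245--268.
\bibitem[Bouchitt\'e and Buttazzo(2001)]{bb} Bouchitt\'e, G., Buttazzo, G. (2001). Characterization of optimal shapes and masses through Monge--Kantorovich equation. \emph{J. Eur. Math. Soc.} 3, 139--168.
\bibitem[Bouchitt\'e et~al.(1997)]{bbs} Bouchitt\'e, G., Buttazzo, G., Seppecher, P. (1997). Shape optimization solutions via Monge--Kantorovich equation. \emph{C. R. Acad. Sci. Paris S\'er. I} 324, 1185--1191.
\bibitem[Chak et~al.(2023)]{chak} Chak, M., Leli\`evre, T., Stoltz, G., Vaes, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.
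\bibitem[Chen and Shao(1997)]{chenshao} Chen, M.-H., Shao, Q.-M. (1997). On Monte Carlo methods for estimating ratios of normalizing constants. \emph{Ann. Statist.} 25, 1563--1594.
\bibitem[Gill and Levit(1995)]{gill} Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Gu\'edon et~al.(2024)]{saris} Gu\'edon, T., Baey, C., Kuhn, E. (2024). Estimation of ratios of normalizing constants using stochastic approximation: the SARIS algorithm. arXiv:2408.13022.
\bibitem[Guillin et~al.(2009)]{guillin} Guillin, A., L\'eonard, C., Wu, L., Yao, N. (2009). Transportation-information inequalities for Markov processes. \emph{Probab. Theory Relat. Fields} 144, 669--695.
\bibitem[Guo et~al.(2025)]{guo} Guo, W., Tao, M., Chen, Y. (2025). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.
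\bibitem[Jarzynski(1997)]{jarzynski} Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78, 2690--2693.
\bibitem[Kipnis and Varadhan(1986)]{kv} Kipnis, C., Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.
\bibitem[Kong et~al.(2003)]{kong} Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 65, 585--604.
\bibitem[Laio and Parrinello(2002)]{laio} Laio, A., Parrinello, M. (2002). Escaping free-energy minima. \emph{Proc. Natl. Acad. Sci. USA} 99, 12562--12566.
\bibitem[Leli\`evre et~al.(2010)]{lrs} Leli\`evre, T., Rousset, M., Stoltz, G. (2010). \emph{Free Energy Computations: A Mathematical Perspective}. Imperial College Press.
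\bibitem[Lyons and Zheng(1988)]{lz} Lyons, T.J., Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
\bibitem[Meng and Wong(1996)]{mengwong} Meng, X.-L., Wong, W.H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. \emph{Statist. Sinica} 6, 831--860.
\bibitem[Micaletto(2026)]{micaletto} Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
\bibitem[Neal(2001)]{neal} Neal, R.M. (2001). Annealed importance sampling. \emph{Stat. Comput.} 11, 125--139.
\bibitem[Rubio de Francia(1984)]{rubio} Rubio de Francia, J.L. (1984). Factorization theory and $A_p$ weights. \emph{Amer. J. Math.} 106, 533--547.
\bibitem[Torrie and Valleau(1977)]{torrie} Torrie, G.M., Valleau, J.P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. \emph{J. Comput. Phys.} 23, 187--199.
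\bibitem[Villani(2009)]{villani} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}

We use two immediate properties of $\|\cdot\|_{-1,\pi}$. It satisfies the triangle inequality, and
\begin{equation}\label{eq:mono}
\pi\geq\lambda\pi'\ \text{ with }\lambda>0\quad\Longrightarrow\quad\|g\|_{-1,\pi}\leq\lambda^{-1/2}\|g\|_{-1,\pi'} .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:opt}}

If $|\nabla h|\leq1$, then $\int|\nabla h|^2d\pi\leq1$. Hence \eqref{eq:KR} gives $\|p_0-p_1\|_{-1,\pi}\geq W$.

Conversely, the mean length of the polygonal line is $L=m_\eta(\cZ)=W+2\eta\E|\xi|\leq W+2\eta$. For $h\in\cD$, integration of $\nabla h$ along the line and the Cauchy--Schwarz inequality give
\[
\Big|\int h\,(p_0-p_1)\Big|=\big|\E[h(X_0)-h(X_1)]\big|\leq\int|\nabla h|\,dm_\eta\leq L\Big(\int|\nabla h|^2\,\frac{dm_\eta}L\Big)^{1/2}.
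\]
With \eqref{eq:mono}, this proves the bound on $V(\pi_\eta)$, including the case $\eta=0$.

For $\eta>0$ we have $m_\eta=m_0*\varphi_\eta+(p_0+p_1)*k_\eta$, where $\varphi_\eta$ is the density of $\eta\xi$ and $k_\eta$ is the expected arc length measure of the segment $[0,\eta\xi]$. The first term has a smooth density. The second is smooth and positive, because $k_\eta$ is finite, nonzero and compactly supported.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fail}}

(i) Let $g=p_0-p_1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Set $\chi_n(x)=\chi(n^{-1}\log x)$ for $x>0$, and $\chi_n(x)=0$ otherwise. Then $0\leq|x|\chi_n'(x)\leq\|\chi'\|_\infty/n$. The function $h_n=\chi_n(g)$ belongs to $\cD$, since it vanishes outside the compact set $\{g\geq e^{-2n}\}$. An integration by parts gives
\[
\int|\nabla h_n|^2|g|\leq\frac{\|\chi'\|_\infty}n\int\nabla h_n\cdot\nabla g=-\frac{\|\chi'\|_\infty}n\int h_n\Delta g\leq\frac{\|\chi'\|_\infty}n\int|\Delta g|\longrightarrow0 .
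\]
On the other hand $\int h_ng\to\int g_+>0$. Therefore $V(\pi^{opt}_{ris})=+\infty$. The functional $V(\pi)=2\sup_{h\in\cD}\{2\int hg-\int|\nabla h|^2d\pi\}$ is lower semicontinuous for weak convergence, which gives the second claim.

(ii) Let $h=p_0/(p_0+p_1)$, so that $\nabla h=h(1-h)\nabla\ell$. Direct computations give
\[
\int h\,(p_0-p_1)=1-\Psi,\qquad\int h(1-h)\,\pi^{mixt}=\frac\Psi4 .
\]
Since $h(1-h)\leq1/4$, we get $\int|\nabla h|^2\pi^{mixt}\leq\Psi\|\nabla\ell\|_\infty^2/16$, and the bound follows. On $\bbr^d$ the function $h$ is a valid test function by a cutoff argument, because $h$ and $\nabla h$ are bounded.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rwm}}

Let $P$ be the transition operator. It is self-adjoint on $L^2(\pi)$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. If $\nu$ is the spectral measure of $g$, then $V_s(\pi)=\int\frac{1+x}{1-x}\,\nu(dx)$.

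\paragraph{Lower bound} We may assume that $V_s(\pi)$ is finite, so that $\nu(\{1\})=0$. For $\lambda>0$ let $\phi=(1+\lambda-P)^{-1}g$. Then $(I-P)\phi\to g$ in $L^2(\pi)$ as $\lambda\to0$, and
\begin{equation}\label{eq:resolvent}
\|\phi\|^2-\|P\phi\|^2=\int\frac{1-x^2}{(1+\lambda-x)^2}\,\nu(dx)\leq V_s(\pi).
\end{equation}

We realize one step of the chain as follows. Draw $X$ from $\pi$ and run a standard Brownian motion $(\beta_t)_{t\leq s^2}$ from $X$. Set $X'=\beta_{s^2}$ with probability $\min\{1,\pi(\beta_{s^2})/\pi(X)\}$, and $X'=X$ otherwise. Let $h\in\cD$ satisfy $|\nabla h|\leq1$. By It\^o's formula,
\[
h(\beta_{s^2})-h(X)=M+J,\qquad M=\int_0^{s^2}\nabla h(\beta_t)\cdot d\beta_t,\qquad J=\frac12\int_0^{s^2}\Delta h(\beta_t)\,dt,
\]
where $\E[M\mid X]=0$ and $\E M^2\leq s^2$.

We remove $J$ by time reversal, in the spirit of \citet{lz}. Restricted to the event of acceptance, the law of $\beta$ has density $\min\{\pi(\beta_0),\pi(\beta_{s^2})\}$ with respect to the Wiener measure started from the Lebesgue measure. It is thus invariant under time reversal, which preserves $J$ and changes the sign of $\phi(\beta_{s^2})-\phi(\beta_0)$. Since $\phi(X')-\phi(X)$ vanishes on rejection, we get $\E[(\phi(X')-\phi(X))J]=0$. Consequently
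\begin{align*}
2\langle(I-P)\phi,h\rangle&=\E\big[(\phi(X')-\phi(X))(h(X')-h(X))\big]\\
&=\E\big[(\phi(X')-\phi(X))M\big]=\E\big[(\phi(X')-P\phi(X))M\big].
\end{align*}
The second moment of $\phi(X')-P\phi(X)$ is the left side of \eqref{eq:resolvent}, so the last expression is at most $s\sqrt{V_s(\pi)}$. Letting $\lambda\to0$ gives $2\int h\,(p_0-p_1)\leq s\sqrt{V_s(\pi)}$. We conclude with \eqref{eq:KR}.

\paragraph{Limit of small steps} Let $\pi$ be smooth and positive on the torus, and let $L=\|\nabla\log\pi\|_\infty$. Let $\zeta$ be a standard Gaussian vector. For $\phi\in L^2(\pi)$ set $\delta_z=\phi(z+s\zeta)-\phi(z)$ and $\phi_s(z)=\E\phi(z+s\zeta)$. The acceptance probability is at least $e^{-Ls|\zeta|}$, so
\[
\mathcal E(\phi):=\langle(I-P)\phi,\phi\rangle\geq\frac12\int\E\big[\delta_z^2e^{-Ls|\zeta|}\big]\pi(z)\,dz .
\]
The function $\phi_s$ is smooth, with $\nabla\phi_s(z)=s^{-1}\E[\delta_z\zeta]$ and $\phi_s(z)-\phi(z)=\E\delta_z$. Let $\vartheta_s^2$ be the larger of $\E[\zeta_1^2e^{Ls|\zeta|}]$ and $\E[e^{Ls|\zeta|}]$, so that $\vartheta_s\to1$ as $s\to0$. We apply the Cauchy--Schwarz inequality to $\E\delta_z$, and to $\E[\delta_z\,e\cdot\zeta]$ for each unit vector $e$. This gives
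\[
\|\nabla\phi_s\|\leq s^{-1}\vartheta_s\sqrt{2\mathcal E(\phi)},\qquad\|\phi_s-\phi\|\leq\vartheta_s\sqrt{2\mathcal E(\phi)} .
\]
Hence $|\langle g,\phi\rangle|\leq\vartheta_s\sqrt{2\mathcal E(\phi)}\,(s^{-1}\|p_0-p_1\|_{-1,\pi}+\|g\|)$. Since
\[
V_s(\pi)\leq2\int\frac{\nu(dx)}{1-x}=2\sup\{\langle g,\phi\rangle^2:\ \mathcal E(\phi)\leq1\},
\]
we obtain $\limsup_{s\to0}s^2V_s(\pi)\leq2V(\pi)$. It remains to take $\pi=\pi_\eta$ and to let $\eta\to0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We follow the van Trees argument \citep{gill}. Write $P_u$ for $P_{e^{uh}f}$ and $\psi(u)$ for $\theta(e^{uh}f)$. Then $\psi'(0)=\int h\,(p_0-p_1)$. The second derivative $\psi''(u)$ is the difference between the variances of $h$ under the two tilted densities, so $|\psi''|\leq\omega^2/4$. Therefore
\begin{equation}\label{eq:slope}
\psi'(u)\geq\int h\,(p_0-p_1)-\frac{a\omega^2}4\qquad\text{for }|u|\leq a .
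\end{equation}

All the pairs $e^{uh}f$ have the same function $\ell$, so the procedure applies the same rules to them. By \eqref{eq:girsanov},
\[
L_u:=\frac{dP_u}{dP_0}=\exp\Big(uM-\frac{u^2}2J\Big),\qquad M=\frac1{\sqrt2}\int_0^T\nabla h(Z_t)\cdot dB_t,\qquad J=\frac12\int_0^T|\nabla h(Z_t)|^2dt,
\]
where $B$ is the Brownian motion of \eqref{eq:obs} under $P_0$. Since $J\leq T/2$, Novikov's condition shows that $P_u$ is a probability measure. Under $P_u$, the score $\partial_u\log L_u=M-uJ$ is the integral of $\nabla h(Z_t)/\sqrt2$ against a Brownian motion. It is thus centered, with variance at most $T/2$.

Let $w(u)=\frac{15}{16a}(1-u^2/a^2)^2$ on $[-a,a]$. This probability density vanishes at $\pm a$ and satisfies $\int w'^2/w=10/a^2$. An integration by parts gives, for each outcome,
\[
\int_{-a}^a\psi'(u)L_uw(u)\,du=\int_{-a}^a\big(\hat\theta-\psi(u)\big)\Big(M-uJ+\frac{w'(u)}{w(u)}\Big)L_uw(u)\,du .
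\]
We take the expectation under $P_0$ and apply the Cauchy--Schwarz inequality, assuming as we may that the supremum in the theorem is finite. This yields
\[
\Big(\int\psi'w\Big)^2\leq\Big(\frac T2+\frac{10}{a^2}\Big)\sup_{|u|\leq a}\E_{e^{uh}f}\big(\hat\theta-\psi(u)\big)^2 .
\]
The theorem follows from \eqref{eq:slope}.

In the situation of Remark~\ref{rem:draws}, each exact draw adds to the score a centered term with variance at most $\omega^2/4$. These terms are independent of each other and known at time zero, hence orthogonal to $M-uJ$. This proves the remark.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof and the next, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The torus has diameter $\sqrt d/2$, so $W\leq\sqrt d/2$. Both $e^{\hat\theta}$ and $e^{\theta(f)}$ are weighted averages of $e^\ell$, and $|\nabla\ell|\leq2K$. Hence we always have
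\begin{equation}\label{eq:crude}
|\hat\theta-\theta(f)|\leq\sqrt d\,K .
\end{equation}

\paragraph{Step 1: accuracy of the first stage} By \eqref{eq:obs}, the variables $D_{x,j}$ are independent and Gaussian, with means $F(x+e_j/N)-F(x)$ and common variance
\[
v=\frac2{N^2\tau}=\frac{2dN^{d-2}}{\eta T}.
\]
Let $\bar F$ be the average of $F$ over $G$. The least squares error $\varepsilon_x=a_x-F(x)+\bar F$ is a centered Gaussian vector, whose covariance is $v$ times the pseudo-inverse of the graph Laplacian of $G$. This Laplacian is diagonal in the Fourier basis, indexed by $k\in\mathbb Z^d\cap(-N/2,N/2]^d$. Its eigenvalues are $\lambda_k=4\sum_j\sin^2(\pi k_j/N)\geq16|k|^2/N^2$, where $\pi$ is, for once, the usual constant. Therefore
\[
\Var(\varepsilon_x)=\frac v{N^d}\sum_{k\neq0}\frac1{\lambda_k}\leq\frac d{8\eta T}\sum_{k\neq0}\frac1{|k|^2}\leq\frac{CN^q\log N}{\eta T}.
\]
By a union bound, the event $\mathcal G=\{\max_x|\varepsilon_x|\leq\eta^2/2\}$ satisfies
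\begin{equation}\label{eq:good}
P_f(\mathcal G^c)\leq2N^d\exp\Big(-\frac{c\,\eta^5T}{N^q\log N}\Big).
\end{equation}
On $\mathcal G$ we have $\|\hat F-F+\bar F\|_\infty\leq\eta^2/2+\sqrt d\,K/N\leq\eta^2$. Let $\pi\propto f_1e^b=\rho\,e^{F-\hat F}$ be the invariant density of the last stage. On $\mathcal G$,
\begin{equation}\label{eq:ratios}
e^{-2\eta^2}\leq\frac{p_i}{\hat p_i}\leq e^{2\eta^2},\qquad e^{-2\eta^2}\leq\frac\pi\rho\leq e^{2\eta^2}.
\end{equation}
In Steps 2 to 4 we condition on the first stage and assume that $\mathcal G$ holds.

\paragraph{Step 2: the proposal has a spectral gap} The density $\rho$ is positive. It is smooth, since convolution by $\kappa$ does not increase the uniform norm of any derivative. By construction,
\begin{equation}\label{eq:rho}
\rho*\kappa\leq\frac\rho\eta,\qquad\rho\geq(1-\eta)\hat\pi_\eta\geq\frac\eta4\,\hat p_i .
\end{equation}
Let $h$ be smooth and let $X\sim\rho$ be independent of $(U,\Xi)$. Given $X$, the point $X+\Xi$ is uniform on the torus, so $\E[h(X+\Xi)\mid X]$ is a constant. Using Jensen's inequality twice and $|\Xi|^2\leq d/4$, we get
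\[
\Var_\rho(h)\leq\E\big(h(X+\Xi)-h(X)\big)^2\leq\frac d4\,\E|\nabla h(X+U\Xi)|^2 .
\]
The variable $X+U\Xi$ has density $\rho*\kappa$, so \eqref{eq:rho} gives the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var_\rho(h)\leq\frac d{4\eta}\int|\nabla h|^2\rho .
\end{equation}
Since $e^{4\eta^2}\leq e$, it follows from \eqref{eq:ratios}, \eqref{eq:rho} and \eqref{eq:poincare} that
\begin{equation}\label{eq:pi}
\Var_\pi(h)\leq\frac d\eta\int|\nabla h|^2\pi,\qquad\frac{p_i}\pi\leq\frac{11}\eta .
\end{equation}

\paragraph{Step 3: the proposal is nearly optimal} By \eqref{eq:ratios}, $|p_i-\hat p_i|\leq3\eta^2\hat p_i$. In particular $W_1(\hat p_0,\hat p_1)\leq W+C\eta^2$. Proposition~\ref{prop:opt}, together with \eqref{eq:mono} and \eqref{eq:rho}, gives
\[
\|\hat p_0-\hat p_1\|_{-1,\rho}\leq\frac{W_1(\hat p_0,\hat p_1)+2\eta}{1-\eta}\leq W+C\eta .
\]
The function $p_i-\hat p_i$ has integral zero. The Cauchy--Schwarz inequality, \eqref{eq:poincare} and \eqref{eq:rho} therefore yield
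\[
\|p_i-\hat p_i\|_{-1,\rho}^2\leq\frac d{4\eta}\int\frac{(p_i-\hat p_i)^2}\rho\leq\frac d{4\eta}\cdot9\eta^4\cdot\frac4\eta=9d\eta^2 .
\]
By the triangle inequality, \eqref{eq:mono} and \eqref{eq:ratios}, we conclude that
\begin{equation}\label{eq:Vpi}
V(\pi)\leq2(W+C\eta)^2 .
\end{equation}

\paragraph{Step 4: error of the last stage} We reset the clock at the start of the last stage. The process $Z$ is then the Langevin diffusion for $\pi$, started from $\rho$. By \eqref{eq:ratios}, its law has density at most $e^{2\eta^2}$ with respect to the stationary law $P_\pi$. Moreover
\[
\hat\theta-\theta(f)=\log A_0-\log A_1,\qquad A_i=\frac1S\int_0^S\frac{p_i}\pi(Z_t)\,dt .
\]

We bound the lower tail of $A_i$ by a standard argument \citep{guillin}. The function $g=1-p_i/\pi$ has mean zero under $\pi$, and $|g|\leq11/\eta$. For $\lambda>0$, the Feynman--Kac formula and the spectral theorem give $\E_\pi\exp(\lambda\int_0^Sg(Z_t)dt)\leq e^{S\Lambda}$, where
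\[
\Lambda=\sup\Big\{\lambda\int g\phi^2\pi-\int|\nabla\phi|^2\pi:\ \phi\text{ smooth},\ \int\phi^2\pi=1\Big\}.
\]
For such a function $\phi$, with mean $\bar\phi$ under $\pi$, \eqref{eq:pi} gives
\[
\int g\phi^2\pi=\int g\,(\phi-\bar\phi)(\phi+\bar\phi)\,\pi\leq\frac{22}\eta\sqrt{\Var_\pi(\phi)}\leq C\eta^{-3/2}\Big(\int|\nabla\phi|^2\pi\Big)^{1/2}.
\]
Hence $\Lambda\leq C\lambda^2\eta^{-3}$, and Chernoff's bound yields $P_\pi(A_i\leq1-\eta)\leq e^{-c\eta^5T}$.

If both $A_i$ exceed $1-\eta$, then $|\log A_0-\log A_1|\leq|A_0-A_1|/(1-\eta)$. Otherwise we use \eqref{eq:crude}. By \eqref{eq:KV}, $\E_\pi(A_0-A_1)^2\leq V(\pi)/S$. On $\mathcal G$, the conditional mean squared error is thus at most
\begin{equation}\label{eq:cond}
e^{2\eta^2}\Big(\frac{V(\pi)}{(1-\eta)^3T}+2dK^2e^{-c\eta^5T}\Big).
\end{equation}

\paragraph{Step 5: conclusion} We combine \eqref{eq:Vpi} and \eqref{eq:cond} on $\mathcal G$ with \eqref{eq:crude} and \eqref{eq:good} on its complement. With $T_0=C\eta^{-5}N^q\log N$, this gives
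\[
T\,\E_f\big(\hat\theta-\theta(f)\big)^2\leq2(W+C\eta)^2+CK^2N^d\,Te^{-T/T_0}.
\]
Since $K\leq N$ and $\eta^{-2}\leq N$, we have $T_0\leq CN^{d+3}$. Also $Te^{-T/T_0}\leq2T_0e^{-T/(2T_0)}$. The last term above is therefore at most $CN^{2d+5}e^{-T/(2T_0)}$. If $T\geq(4d+12)\,T_0\log N$, it is at most $C/N\leq C\eta^2$, and it can be absorbed in the first term. Finally $N\leq CK/\eta^2$, so this condition on $T$ follows from \eqref{eq:burn}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:burnin}}

Let $\ell$ be a smooth function of the first coordinate $z_1$, with values in $[0,1]$ and $|\nabla\ell|\leq5$, equal to $1$ for $z_1\in[0,1/4]$ and to $0$ for $z_1\in[1/2,3/4]$. The pair $f^0=(e^\ell,1)$ satisfies
\[
\theta(f^0)\geq\log\big(1+(e-1)/4\big)>0.35 .
\]

Let $\delta=8(d+1)(\log K)/K$. For large $K$, the slab $\{z_1\in[1/2,3/4]\}$ contains $n\geq c\,\delta^{-d}$ disjoint balls of radius $\delta$. For $j\leq n$, choose a smooth function $h_j\geq0$ supported in the $j$th ball, with $|\nabla h_j|\leq K/2$ and with $h_j\geq K\delta/8=(d+1)\log K$ on the concentric ball of radius $\delta/2$. The pairs $f^0$ and $f^j=e^{h_j}f^0$ belong to $\cF_K$ when $K\geq10$. We have $\int e^{h_j}\geq c\,\delta^dK^{d+1}\geq cK$, and $\ell$ vanishes on the support of $h_j$. Hence
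\[
e^{\theta(f^j)}=1+\frac{\int(e^\ell-1)}{\int e^{h_j}}\leq1+\frac CK .
\]
For large $K$ it follows that $\theta(f^0)-\theta(f^j)\geq0.3$ for all $1\leq j\leq n$.

Since the balls are disjoint, \eqref{eq:girsanov} shows that the Kullback--Leibler divergences satisfy
\[
\sum_{j=1}^n\mathrm{KL}(P_{f^0}\,\|\,P_{f^j})=\frac14\,\E_{f^0}\int_0^T\sum_{j=1}^n|\nabla h_j(Z_t)|^2dt\leq\frac{K^2T}{16}.
\]
If the constant in the statement is small enough, then $T\leq8n/K^2$, and one of these divergences is at most $1/2$. For this index $j$, Pinsker's inequality bounds the total variation distance between $P_{f^0}$ and $P_{f^j}$ by $1/2$. The events $\{|\hat\theta-\theta(f^0)|<0.15\}$ and $\{|\hat\theta-\theta(f^j)|<0.15\}$ are disjoint. For one of the two pairs, the error is thus at least $0.15$ with probability at least $1/4$. The mean squared error for that pair is at least $0.15^2/4>1/200$.\hfill$\square$

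\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i)} Fix $h\in\cD$ with $|\nabla h|\leq1$, and apply Theorem~\ref{thm:lower} on the interval $|u|\leq T^{-1/3}$. For large $T$ the corresponding pairs belong to $\mathcal N_a(f)$. Hence $\liminf T\mathcal R_T(f,a)\geq2(\int h\,(p_0-p_1))_+^2$, and we conclude with \eqref{eq:KR}.

\paragraph{Part (ii) on the torus} In both spaces, \eqref{eq:KR} shows that every $f'\in\mathcal N_a(f)$ satisfies
\[
W(f')\leq W(f)+(e^{2a}-1)\int|z|\,(p_0+p_1)(z)\,dz .
\]
In view of part (i), it is therefore enough to prove that for each $a>0$,
\begin{equation}\label{eq:goal}
T\,\E_{f'}\big(\hat\theta_T-\theta(f')\big)^2\leq2W(f')^2+o(1)\qquad\text{uniformly in }f'\in\mathcal N_a(f).
\end{equation}
On the torus we run Algorithm~\ref{alg:ot} with $K=1/\eta=\exp\sqrt{\log T}$. For large $T$ we have $\mathcal N_a(f)\subset\cF_K$, and \eqref{eq:burn} holds because its right side is $T^{o(1)}$. Theorem~\ref{thm:upper} then gives \eqref{eq:goal}.

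\paragraph{Part (ii) on $\bbr^d$} All pairs in $\mathcal N_a(f)$ satisfy Assumption~\ref{ass:tails} with common constants. The estimates below depend only on these constants, so we write them for $f$.

Let $R=(\log T)^2$. Consider the $4R$-periodic triangle wave that equals $x$ on $[-R,R]$ and $2R-x$ on $[R,3R]$. Let $\varphi$ be its convolution with a fixed smooth even density supported in $[-1,1]$, so that $|\varphi|\leq R$ and $|\varphi'|\leq1$. On the torus $\bar\cZ=(\bbr/4R\mathbb Z)^d$ define
\[
H(x)=(\varphi(x_1),\dots,\varphi(x_d)),\qquad\bar f_i=f_i\circ H .
\]
The map $H$ sends each of $2^d$ disjoint cubes isometrically onto $\mathcal C=[1-R,R-1]^d$. It sends the rest of $\bar\cZ$ into $\{|z|\geq R-2\}$. By Assumption~\ref{ass:tails}, $\int\bar f_i=2^dc_i\,(1+O(R^de^{-\alpha R}))$, and hence
\begin{equation}\label{eq:foldbias}
\theta(\bar f)-\theta(f)=o(1/T).
\end{equation}

Let $\bar p_i$ be the normalized version of $\bar f_i$, and let $h$ be a $1$-Lipschitz function on $\bar\cZ$ with $h(0)=0$. Its restrictions to the $2^d$ cubes define $1$-Lipschitz functions $h_1,\dots,h_{2^d}$ on $\mathcal C$. We extend them to $\bbr^d$ by composing with the projection onto $\mathcal C$. They remain $1$-Lipschitz and are bounded by $2\sqrt d\,R$. Therefore
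\[
\int h\,(\bar p_0-\bar p_1)=2^{-d}\sum_{k=1}^{2^d}\int h_k\,(p_0-p_1)+O(R^{d+1}e^{-\alpha R})\leq W(f)+o(1),
\]
which shows that $W(\bar f)\leq W(f)+o(1)$.

We next check that Algorithm~\ref{alg:ot} for $\bar f$ can be simulated by a procedure for $f$. When the algorithm asks for the position $\bar Z_t$, we use the position $Z_t=H(\bar Z_t)$, which is bounded, and we supply the observation
\[
d\bar Y_t=H'(\bar Z_t)\,dY_t+\sqrt2\,\big(I-H'(\bar Z_t)^2\big)^{1/2}dB'_t .
\]
Here $H'$ is the diagonal Jacobian matrix of $H$, and $B'$ is an auxiliary Brownian motion drawn from the seed and used without anticipation. By L\'evy's characterization, $d\bar Y_t=\nabla\log\bar f_1(\bar Z_t)\,dt+\sqrt2\,d\bar B_t$ for a Brownian motion $\bar B$. The function $(1-\varphi'^2)^{1/2}$ is Lipschitz, being the square root of a nonnegative function with bounded second derivative. The equation for $\bar Z$ in the last stage thus has a unique strong solution, and Definition~\ref{def:proc} is satisfied.

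Finally we rescale $\bar\cZ$ to $\bbt^d$, dividing positions and observations by $4R$ and times by $16R^2$. This preserves the form of \eqref{eq:obs} and the log ratio. The budget becomes $T/(16R^2)$ and the Wasserstein distance becomes $W(\bar f)/(4R)$. By Assumption~\ref{ass:tails}, the gradients of the rescaled log densities are bounded by a constant times a power of $\log T$. With $K=1/\eta=\exp\sqrt{\log T}$, Theorem~\ref{thm:upper} therefore applies for large $T$ and gives
\[
T\,\E_f\big(\hat\theta_T-\theta(\bar f)\big)^2\leq2\big(W(\bar f)+4CR\eta\big)^2\leq2W(f)^2+o(1).
\]
Together with \eqref{eq:foldbias}, this proves \eqref{eq:goal}.\hfill$\square$

\end{document}
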